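# Generalization of Selective State-Space Models Beyond the Stability Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

Selective state-space models (SSMs) are the sequence-mixing layers of Mamba. Once the state matrix is unstable, the Rademacher complexity of their outputs grows exponentially with the sequence length $T$. We ask whether the number of samples needed to learn them does too, and show that it is only logarithmic in $T$. For bounded, Lipschitz, quasiconvex losses, a block with $P$ parameters trained on $m$ samples has generalization gap $O(\sqrt{P\ln T/m})$, with no stability assumption. We then determine the exact leading constant of the capacity. With $d$ channels and $N\ge2$ states per channel, the fat-shattering dimension is asymptotic to $(d\lfloor N/2\rfloor+d+1)\log_2T$ on the stability boundary and to $(Nd+d+1)\log_2T$ beyond it. Finally, the classification margin enters our bound only through a double logarithm, yet removing this dependence would prove $\mathsf{VP}\ne\mathsf{VNP}$, even for a stable block with bounded weights and one trainable scalar.

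## 1 Introduction

Selective SSMs process a sequence with a linear recurrence whose step size depends on the current token [2]. Recent generalization bounds for time-invariant SSMs assume that the recurrence is stable [3, 4]. Honarpisheh, Bozdag, Camps and Sznaier [1] extended this theory to the selective case, with the spectral abscissa of the state matrix as the governing quantity. Their bound is independent of $T$ when the abscissa is negative and exponential in $T$ when it is positive. They also prove an exponential lower bound on the Rademacher complexity, and conclude that unstable models generalize poorly.

That lower bound comes from a family of constant functions of large amplitude. Such a family cannot fit random labels, so the bound does not tell us whether unstable models overfit. Earlier results point both ways. Time-invariant linear recurrences have VC dimension logarithmic in $T$ whatever their spectrum [6], while sigmoidal recurrent networks need $\Omega(T)$ samples [8, 9]. A selective SSM is linear in its state, like the former, and evaluates $T$ learned nonlinearities, like the latter.

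In this work we determine the statistical cost of instability for the model of [1]. Our contributions are the following.

- **Statistically**, we prove a generalization bound that grows as $\sqrt{\ln T}$ for every spectral abscissa. No learning algorithm improves on this rate for unstable models.
- **Structurally**, we compute the leading constant of the fat-shattering dimension. Each oscillation frequency, each growth rate and each parameter of the step size contributes $\log_2T$. The other parameters contribute nothing at this order. For $N\ge2$, crossing the stability boundary less than doubles the capacity.
- **Computationally**, we show that the same logarithmic bound for the zero-one loss would imply a lower bound of $2^{k^{\Omega(1)}}$ on arithmetic circuits for the $k\times k$ permanent.

## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\mathrm{sp}(z)=\ln(1+e^z)$. The spectral abscissa $s_A$ is the largest real part of an eigenvalue of the state matrix. The letters $c,C$ denote positive constants that may change between occurrences.

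### 2.2 State-Space Models

An input is a sequence $u=(u[0],\dots,u[T])$ in $\mathbb R^d$. The parameters are $\theta=(A_c,W_B,W_C,p,q,w)$. Here $A_c$ is block diagonal with blocks $A^{(1)},\dots,A^{(d)}\in\mathbb R^{N\times N}$, and $W_B,W_C\in\mathbb R^{N\times d}$, $p\in\mathbb R$, $q,w\in\mathbb R^d$. Starting from $x[0]=0$, the model of [1] computes

$$
\begin{aligned}
\Delta[t]&=\mathrm{sp}(p+q^\top u[t]),\\
x[t+1]&=e^{\Delta[t]A_c}x[t]+\Delta[t]\,u[t]\otimes W_Bu[t],\\
h_\theta(u)&=(w\otimes W_Cu[T])^\top x[T].
\end{aligned}
$$

With $\tau[t]=\sum_{t<r<T}\Delta[r]$, unrolling gives

$$
h_\theta(u)=\sum_{t<T}\sum_{j=1}^d\Delta[t]\,w_j\,u_j[t]\;u[T]^\top W_C^\top e^{\tau[t]A^{(j)}}W_Bu[t].\tag{1}
$$

The number of parameters is $P=dN^2+2Nd+2d+1$. It is $P=3Nd+2d+1$ when the blocks are diagonal, as in Mamba.

## 3 Generalization Bounds Without Stability

We measure capacity by the number of labels a class can fit with a prescribed margin.

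**Definition (Fat-shattering dimension).** A class $\mathcal F$ $\gamma$-shatters the inputs $u_{(1)},\dots,u_{(m)}$ if there are thresholds $r_i$ such that, for every $\sigma\in\{\pm1\}^m$, some $h\in\mathcal F$ satisfies $\sigma_i(h(u_{(i)})-r_i)\ge\gamma$ for all $i$. The largest such $m$ is $\mathrm{fat}_\gamma(\mathcal F)$.

### 3.1 Main Results

**Assumption 3.1 (Inputs and parameters).** Each of $\|u[t]\|$, $\|A_c\|$, $\|W_B\|$, $\|W_C\|$, $|p|$, $\|q\|$ and $\|w\|$ is at most $\mathfrak B$, where $\mathfrak B\ge1$.

**Assumption 3.2 (Loss).** For every label $y$, the function $\ell(\cdot,y)$ takes values in $[0,1]$ and is $\mathfrak l$-Lipschitz, where $\mathfrak l\ge1$. It is also quasiconvex, meaning that its sublevel sets are intervals.

For fixed $N$ and $d$, Assumption 3.1 implies the other norm bounds used in [1], with different constants. Assumption 3.2 covers the ramp loss and, after rescaling, the truncated cross-entropy, hinge and square losses. Let $\mathcal F_T$ be the class of all models satisfying Assumption 3.1, and let $\mathcal F_T(s)$ be the subclass with $s_A\le s$.

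**Theorem 3.1.** *There is an absolute constant $C$ such that, under Assumptions 3.1 and 3.2, with probability at least $1-\delta$ over $m$ i.i.d. samples,*

$$
\sup_{h\in\mathcal F_T}\Big|\mathbb E\,\ell(h(u),y)-\frac1m\sum_{i=1}^m\ell(h(u_{(i)}),y_{(i)})\Big|
\le C\sqrt{\frac{P\ln\big(2\mathfrak B(T+\ln\mathfrak l)\big)+\ln(2/\delta)}{m}}.
$$

The next theorem shows that the logarithm is necessary and identifies the parameters responsible for it. Put

$$
K=Nd+d+1,\qquad K_0=d\lfloor N/2\rfloor+d+1.
$$

**Theorem 3.2.** *Fix $N\ge1$, $d\ge2$, $\mathfrak B\ge1$, $\gamma>0$ and $s\in\mathbb R$. As $T\to\infty$,*

$$
\mathrm{fat}_\gamma(\mathcal F_T(s))=
\begin{cases}
O(1), & s<0,\\
(K_0+o(1))\log_2T, & s=0,\ N\ge2,\\
K\log_2T+O(\ln\ln T), & s>0.
\end{cases}
$$

*The last asymptotic also holds for diagonal blocks. If $s=0$ and the spectrum is required to be real, in particular if $N=1$, the dimension is $O(\ln\ln T)$. If $q=0$ is imposed, both $K$ and $K_0$ decrease by exactly $d+1$.*

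*Proof sketch.* The output may have size $e^{CT}$, but it is holomorphic in a complex neighborhood of the parameter set whose width does not depend on $T$. It is therefore within $\epsilon$ of a polynomial in the parameters whose degree is polynomial in $T+\ln(1/\epsilon)$. Counting sign patterns costs only the logarithm of the degree. This gives Theorem 3.1 (Appendix C).

For the exact constant, the Cayley–Hamilton theorem makes the output a linear combination of a fixed number of functions of just $K$ variables: the eigenvalues, $p$ and $q$. The coefficients of this combination do not affect the leading term (Appendix D). Conversely, we find $K$ coordinates on the parameter space, each a growth rate under a repeated token, and build inputs that read off their binary digits. On the boundary, $K_0$ rotation angles take the place of the growth rates (Appendix E). ∎

**Remark 3.1 (The loss).** Some condition like quasiconvexity is needed. Take $\ell(z,y)=(1+y\sin z)/2$ with $y=\pm1$. An unstable output reaches $e^{cT}$ and is linear in both $w$ and $u[T]$. The loss can then evaluate $\sin(2^iw_1)$ for $\Omega(T)$ values of $i$, and so read $\Omega(T)$ digits of one weight.

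## 4 Analysis

Table 1 compares our results with [1] and with direct covering of the parameter set by means of a Lipschitz constant, as in [5].

**Table 1.** Dependence of capacity on $T$, for a fixed architecture with $N,d\ge2$. The two middle columns are upper bounds on the sample size at fixed accuracy.

| Regime | Bound of [1] | Parameter covering | $\mathrm{fat}_\gamma$ (Theorem 3.2) |
|---|---|---|---|
| Stable | $O(1)$ | $O(1)$ | $O(1)$ |
| Boundary | $\tilde O(T^4)$ | $O(\ln T)$ | $\sim K_0\log_2T$ |
| Unstable | $e^{O(T)}$ | $O(T)$ | $\sim K\log_2T$ |

**The spectral abscissa.** The leading constant does not depend on the value of $s>0$, and $K<2K_0$. Whenever training finds an unstable model with small bounded loss, Theorem 3.1 certifies its test loss. This is compatible with the failed training runs in [1], which concern optimization.

**Selectivity.** An input-dependent step size adds $(d+1)\log_2T$ to the capacity, although $q$ has only $d$ entries. When $q=0$, the bias $p$ can be absorbed into $A_c$. When $q\ne0$, the curvature of the softplus makes $p$ separately observable. By contrast, for $s>0$, passing from diagonal to dense blocks adds $dN(N-1)$ parameters and leaves the leading term unchanged.

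### 4.1 A Lower Bound for Every Learner

Let $\mathrm{clip}$ be the projection onto $[-1,1]$, and let $\ell(z,y)=\frac12|\mathrm{clip}(z)-y|$ for $y=\pm1$.

**Corollary 4.1.** *Let $s>0$, $d\ge2$ and $T\ge T_0(N,d,s,\mathfrak B)$. For this loss, the minimax expected excess risk relative to the diagonal models in $\mathcal F_T(s)$ is*

$$
\Theta\Big(\min\Big\{1,\sqrt{Nd\ln T/m}\Big\}\Big),
$$

*with absolute constants. The lower bound also holds for learners that output functions outside the class.*

### 4.2 Classification Without a Margin

Applied to the ramp loss, Theorem 3.1 bounds the test error by the fraction of training points with margin below $\gamma\le1$, plus a complexity term of order

$$
\sqrt{P\ln\big(2\mathfrak B(T+\ln(1/\gamma))\big)/m}.
$$

A margin of $e^{-T}$ thus costs only a constant factor. When $q=0$, the margin can be removed altogether, because the output is a polynomial of degree $O(T)$ in the discretized parameters [6]. We show that doing so for selective models would settle Valiant's conjecture [23].

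Take $N=1$, $d=3$, tokens of norm at most $1$, and

$$
A_c=aI_3,\quad W_B=W_C=e_2^\top,\quad w=e_3,\quad p=0,\quad q=(\vartheta/2,\,1/2,\,0).\tag{2}
$$

Here $a\in[-1,0)$ is fixed and only $\vartheta\in[0,1]$ is trained. Let $V(T)$ be the supremum over $a$ of the VC dimension of the classifiers $\mathrm{sgn}\,h$.

**Theorem 4.2.** *If $\mathsf{VP}=\mathsf{VNP}$ over $\mathbb C$, then $V(T)=\Omega\big((\ln T/\ln\ln T)^2\big)$. If $V(T)=O(\ln T)$, then the $k\times k$ permanent requires arithmetic circuits over $\mathbb C$ of size $2^{k^{\Omega(1)}}$.*

The proof is in Appendix G. It follows Koiran's route from real zeros to circuit lower bounds [18]. Because the weights are bounded, the sign changes must fit into an interval on which every monomial is almost constant. We build an explicit family in $\mathsf{VNP}$ with this property.

## 5 Conclusion and Future Work

Instability makes the outputs of a selective SSM exponentially large, while its sample complexity remains logarithmic in the sequence length. The coefficient of $\log_2T$ in the capacity is an integer that counts the rates a long sequence can measure. It would be interesting to compute this integer for stacks of normalized blocks, and to determine the growth of $V(T)$.

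## 6 Limitations

We treat one block, exact arithmetic and worst-case distributions, and we report no experiments. Theorem 3.1 depends on the number of parameters, so norm-based bounds can be better for wide stable models. Theorem 3.2 fixes $N$ and $d$. Theorem 4.2 is an implication and does not decide whether $V(T)=O(\ln T)$.

## A Related Work

**State-space models.** Besides [1], generalization results for selective models concern filtering [10], fractional Brownian inputs [11] and training on structured data [12]. They do not address the distribution-free capacity of unstable blocks.

**Counting bounds.** The closest predecessors of Theorem 3.2 are [6, 7], which treat time-invariant systems up to constant factors. We take from [6] the idea of reading the digits of poles by interpolation. Tight VC bounds are also known for delta linear attention [13]. For the softplus step size, the general Pfaffian bound [14] needs no margin but is quadratic in $T$. Approximating an analytic function by a polynomial before counting is a classical device.

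**Arithmetic circuits.** The link between real zeros and the permanent is due to Koiran [18], and Hrubeš [19] related it to root multiplicities. We also use depth reduction [20], Saxena's duality trick [21] and the idea of superoscillation [22].

## B Useful Lemmas

The softplus is holomorphic for $|\Im z|<\pi$. For $|\Im z|\le\pi/2$ we have $\Re e^{-z}\ge0$, and hence $|\mathrm{sp}'(z)|=|1+e^{-z}|^{-1}\le1$.

**Lemma B.1 (Bernstein; [16, Chapter 8]).** *For $\rho>1$, let $E_\rho$ be the filled ellipse with foci $\pm1$ and semi-axes $(\rho\pm\rho^{-1})/2$. Let $f$ be holomorphic and bounded by $M$ on $E_\rho^k$, and real on $[-1,1]^k$. Then some real polynomial of degree at most $D$ in each variable is within $C(k,\rho)M\rho^{-D}$ of $f$ on $[-1,1]^k$. One may take $C(1,\rho)=2/(\rho-1)$.*

The case $k>1$ follows by applying the bound on Chebyshev coefficients in each variable.

**Lemma B.2 (Warren; [15]).** *Any $n\ge k$ real polynomials of degree at most $D\ge1$ in $k$ variables take at most $(8eDn/k)^k$ sign vectors in $\{-1,0,1\}^n$.*

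**Lemma B.3.** *Fix $k$ and $J$. Let $\mathcal F$ be a union of $M$ classes, each parametrized by pairs $(\zeta,\mu)$ in a subset of $\mathbb R^k\times\mathbb R^J$. Suppose that for each class and each input $u$ there are polynomials $Q_{u,\iota}$ of degree at most $D$ with*

$$
\Big|h_{\zeta,\mu}(u)-\sum_{\iota\le J}\mu_\iota Q_{u,\iota}(\zeta)\Big|\le\gamma/2
$$

*throughout the class. Then $\mathrm{fat}_\gamma(\mathcal F)\le\log_2(MD^k)+O_{k,J}(\ln\ln(16MD^k))$.*

*Proof.* Suppose that $m$ inputs are $\gamma$-shattered with thresholds $r_i$. Fix one of the classes, and let $G(\zeta)$ be the $m\times(J+1)$ matrix with rows $((Q_{u_{(i)},\iota}(\zeta))_\iota,-r_i)$. Every labeling realized by this class with margin $\gamma$ is the strict sign vector of a point in the column space of some $G(\zeta)$.

The strict sign vectors of a column space depend only on the signs of the minors. Indeed, by Gordan's alternative, $\sigma$ is absent exactly when the rows $\sigma_iG_i$ have a nonzero nonnegative linear dependence. Such a dependence can be chosen with support on a minimally dependent set of rows. The vanishing minors determine these sets, and Cramer's rule expresses the coefficients of the dependence as signed minors.

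There are at most $(m+1)^{J+1}$ minors, each of degree at most $(J+1)D$. By Lemma B.2 they take at most $CD^km^C$ sign vectors. By the same lemma, one column space contains at most $Cm^{J+1}$ sign vectors. Therefore $2^m\le CMD^km^C$, which gives the claim. ∎

For a token $v$, write $\Delta(v)=\mathrm{sp}(p+q^\top v)$.

**Lemma B.4.** *Let $v_1,\dots,v_d$ be a basis of $\mathbb R^d$, and let $v_0=-v_1$. There are arbitrarily small $q$ such that, at $p=0$ and any nonzero $a_1,\dots,a_k$, the functions*

$$
a_1\Delta(0),\ \dots,\ a_k\Delta(0),\qquad a_1\Delta(v_0),\ \dots,\ a_1\Delta(v_d)
$$

*are local coordinates for $(a,p,q)$.*

*Proof.* Put $\psi=\ln\mathrm{sp}$ and $z_i=q^\top v_i$. Divide each of the last $d+1$ functions by the first function and take logarithms. It then suffices to show that $(\psi(p+z_i)-\psi(p))_{i=0}^d$ has invertible Jacobian in $(p,z_1,\dots,z_d)$.

Since $\psi'>0$, this reduces to the minor with $i\in\{0,1\}$ and variables $(p,z_1)$. That minor is a nonzero multiple of

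$$
f(p+z_1)+f(p-z_1)-2f(p),\qquad f(z)=\frac1{\psi'(z)}=(1+e^{-z})\,\mathrm{sp}(z).
$$

We have $f''(0)=\ln2-\frac12\ne0$. The minor is therefore nonzero at $p=0$ for all small $z_1\ne0$. ∎

## C Proof for Theorem 3.1: Generalization Bound

Constants in this section are absolute.

**Lemma C.1.** *For every input $u$ and $\epsilon\in(0,1]$, there is a polynomial $Q_u$ in $\theta$ of degree at most $C\mathfrak B^8(T+\ln(1/\epsilon))^2$ such that $|h_\theta(u)-Q_u(\theta)|\le\epsilon$ for all admissible $\theta$.*

*Proof.* Put $R=2\mathfrak B^2$, $M=R+2$ and $E=TM\mathfrak B$. Every argument of the softplus lies in $[-R,R]$, so $\Delta[t]\le M-1$. Regard (1) as a function of free variables $\Delta[t]\in[-M,M]$. Its gradient has $\ell_1$ norm at most

$$
\mathfrak B^6e^E(T+T^2M\mathfrak B)\le e^{C_1E}.
$$

Apply Lemma B.1 to $\mathrm{sp}(Rz)$ with $\rho=1+1/R$. On $E_\rho$ we have $|\Im(Rz)|\le1$ and $|\mathrm{sp}(Rz)|\le R+2$. We obtain a polynomial of degree $k\le CR(E+\ln(1/\epsilon))$ that is within $\frac\epsilon2e^{-C_1E}$ of the softplus on $[-R,R]$. Substituting it for the softplus changes (1) by at most $\epsilon/2$.

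Next, replace the matrix exponential by its Taylor polynomial of degree $n\ge e^2E$. Since $\sum_{i>n}E^i/i!\le e^{-n}$, the output changes by at most $TM\mathfrak B^6e^{-n}$. This is at most $\epsilon/2$ for some $n\le C(E+\ln(1/\epsilon))$. The resulting polynomial has degree at most $3+k+n(k+1)$. ∎

*Proof of Theorem 3.1.* Fix $\alpha\in(0,1]$ and apply Lemma C.1 with $\epsilon=\alpha/\mathfrak l$. Call the degree bound $D$. By quasiconvexity, for each $(u,y,r)$ the condition $\ell(Q_u(\theta),y)>r$ is determined by the signs of two polynomials of degree at most $D$ in $\theta$.

If $n\ge P$ such triples are shattered, Lemma B.2 gives $2^n\le(16eDn/P)^P$. Hence the functions $(u,y)\mapsto\ell(Q_u(\theta),y)$ have pseudo-dimension at most $CP\ln(2D)$.

A $[0,1]$-valued class of pseudo-dimension at most $n$, where $n\ge1$, has empirical $L_2$ covering number at most $(2/\alpha)^{Cn}$ at scale $\alpha$ [17]. The true losses are uniformly within $\alpha$ of the approximate ones, so

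$$
\ln\mathcal N_2(\ell\circ\mathcal F_T,2\alpha)\le CP\ln\big(2\mathfrak B(T+\ln\mathfrak l)\big)\ln^2(2/\alpha).
$$

Since $\int_0^1\ln(2/\alpha)\,d\alpha$ is finite, Dudley's integral bounds the Rademacher complexity of $\ell\circ\mathcal F_T$ by $C\sqrt{P\ln(2\mathfrak B(T+\ln\mathfrak l))/m}$. Symmetrization and McDiarmid's inequality finish the proof. ∎

## D Proof for Theorem 3.2: Upper Bounds

Constants may now depend on $N,d,\mathfrak B,s,\gamma$.

For $\lambda\in\mathbb C^N$, let $\sum_{k<N}r_k(\tau,\lambda)z^k$ be the Hermite interpolant of $z\mapsto e^{\tau z}$ at $\lambda_1,\dots,\lambda_N$. If a matrix $A$ has these eigenvalues, the Cayley–Hamilton theorem gives $e^{\tau A}=\sum_kr_k(\tau,\lambda)A^k$.

By the Hermite–Genocchi formula, a divided difference of order $k$ of $e^{\tau z}$ is the integral of $\tau^k\exp(\tau\sum_it_i\lambda_i)$ over a simplex. Newton's form of the interpolant then shows that $r_k$ is entire and that, for bounded $\lambda$,

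$$
|r_k(\tau,\lambda)|\le C(1+|\tau|)^N\exp\big(\max_i\Re(\tau\lambda_i)\big).\tag{3}
$$

Split the class into finitely many types according to the number of conjugate pairs in each block. Within a type, write the eigenvalues as pairs $\alpha\pm\mathrm i\omega$ and real numbers $\alpha$. Let $\zeta\in[-\mathfrak B,\mathfrak B]^K$ list all the $\alpha$'s and $\omega$'s, together with $p$ and $q$. Let $\mu$ list the $Nd^3$ entries of the matrices $w_jW_C^\top(A^{(j)})^kW_B$, for $j\le d$ and $k<N$. These entries are bounded.

By (1), $h_\theta(u)=\sum_\iota\mu_\iota g_{u,\iota}(\zeta)$, where each $g_{u,\iota}$ has the form

$$
g(\zeta)=\sum_{t<T}\Delta[t]\,u_j[t]\,u_{j'}[T]\,u_{j''}[t]\;r_k(\tau[t],\lambda^{(j)}).
$$

These functions are real for real $\zeta$. In each case below, we cover the range of $\zeta$ by $M$ boxes, rescale each box to $[-1,1]^K$, and bound $g$ on $E_\rho^K$. Lemma B.1 then supplies the polynomials required by Lemma B.3.

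**Case $s>0$.** Use one box per type. Choose $\rho>1$ so that all softplus arguments stay in $|\Im z|\le\pi/2$. Then $|\tau[t]|\le CT$, and $|g|\le e^{CT}$ by (3). Hence $M=O(1)$ and $D=O(T)$, which gives $K\log_2T+O(\ln\ln T)$.

**Case $s=0$.** Cut the ranges of $p$, of each $q_i$ and of each $\omega$ into intervals of length at most $1/T$. Cover the range of each $\alpha$ by $[-1/T,0]$ and the intervals $[-2^{k+1}/T,-2^k/T]$ with $k\ge0$. This gives $M=O(T^{K_0}\ln^{Nd}T)$ boxes.

Take $\rho=2$. On the complexified box, every eigenvalue is bounded and has real part $O(1/T)$ or less. Each $\Delta[t]$ is within $O(1/T)$ of its value at the center, so $\tau[t]$ is within $O(1)$ of a number in $[0,CT]$. Thus $\Re(\tau[t]\lambda_i)\le C$ and $|g|\le CT^{N+1}$. Hence $D=O(\ln T)$, which gives $K_0\log_2T+O(\ln\ln T)$.

**Case $s=0$, real spectrum.** Treat the $\alpha$'s as above. Cut the ranges of $p$ and $q_i$ into intervals of small constant length, so that $|\arg\Delta[t]|\le\pi/4$ on the complexified box. The nonzero $\tau[t]$ lie in the same sector.

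For a dyadic interval we have $|\arg(-\alpha)|\le\pi/4$, so $\Re(\tau[t]\alpha)\le0$. For $[-1/T,0]$ we have $|\tau[t]\alpha|\le C$. Hence $M=O(\ln^{Nd}T)$ and $D=O(\ln T)$, which gives $O(\ln\ln T)$.

**Case $s<0$.** On complexified boxes of small constant size, $\Re(\Delta[t]\lambda_i)\le-c$. Therefore $\Re(\tau[t]\lambda_i)\le-c(T-1-t)$, and (3) gives $|g|\le C$. Both $M$ and $D$ are bounded.

Finally, suppose $q=0$, so that $\Delta$ is constant. Replace $A^{(j)}$ by $\Delta A^{(j)}$ and $\tau[t]$ by $T-1-t$, and absorb the remaining factor $\Delta$ into $\mu$. This removes the $d+1$ variables $(p,q)$ from $\zeta$. ∎

## E Proof for Theorem 3.2: Lower Bounds

It suffices to treat $\mathfrak B=1$. All thresholds will be zero.

Let $b=d^{-1/2}\mathbf 1$ and set $w=u[T]=b$. Since $d\ge2$, there is a unit vector $g\perp b$ with no zero coordinate. For a token $v$, let $\phi_j(v)=(e_j^\top v)(b^\top v)$. We use Lemma B.4 with

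$$
v_1=-v_0=g/2,\qquad v_i=e_i/2\quad(2\le i\le d).
$$

At each $v_i$, the function $\phi_1$ vanishes and has nonzero gradient.

### E.1 The unstable case

**The models.** Put $a=\min(s,1)$. Take $W_B=W_C=N^{-1/2}\mathbf 1b^\top$ and diagonal blocks with entries $a_{jn}$. Choose a base point with $(p,q)$ as in Lemma B.4 and with distinct $a_{jn}\in(0.99a,a)$, of which $a_{11}$ is the largest. Near this point, the $K$ quantities

$$
X_{jn}=e^{a_{jn}\Delta(0)},\qquad Y_i=e^{a_{11}\Delta(v_i)}\quad(0\le i\le d)
$$

range independently over fixed intervals. Shrink the intervals so that those of the $X_{jn}$ are at positive distance from each other, and so that $\Delta(0)\in[\frac12,1]$. Then, for some $\beta\in(0,a/100)$ and all $(j,n)\neq(1,1)$,

$$
X_{jn}\ge e^{0.49a},\qquad e^{2\beta}\le X_{11}/X_{jn}\le e^{0.01a}.\tag{4}
$$

Let $k$ be the largest power of two not exceeding $c_0T$, where $c_0$ will be chosen last. Place $k$ equally spaced points in each interval, indexed from $0$ to $k-1$. This defines $k^K$ models. For each coordinate and each of the $\log_2k$ binary digits of its index, we construct an input on which the sign of the output reveals that digit.

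**Interpolation.** Put $L=Ndk$. Consider $n'\in\{k,L\}$ nodes in a fixed bounded interval, at mutual distance at least $c/k$. The absolute coefficients of the Lagrange polynomial of the $i$-th smallest node sum to at most

$$
\frac{C^{n'}}{(c/k)^{n'-1}(i-1)!\,(n'-i)!}\le e^{CL}.
$$

There is therefore a number $Z=e^{C_0L}$ such that any values in $\{0,\pm1/Z\}$ at the nodes are taken by some $Q(x)=\sum_{r<L}c_rx^r$ with all $|c_r|\le1$.

**The inputs.** We choose the first $L$ tokens, written $u^{(r)}=u[L-1-r]$, and set $u[t]=0$ for $L\le t<T$. By (1),

$$
N\sqrt d\,h=\sum_{j,n}X_{jn}^{T-L}S_{jn},\qquad
S_{jn}=\sum_{r<L}\phi_j(u^{(r)})\,\Delta(u^{(r)})\exp\Big(a_{jn}\sum_{r'<r}\Delta(u^{(r')})\Big).
$$

We always have $|S_{jn}|\le e^{CL}$. If every $u^{(r)}$ is within $O(\eta)$ of one token $v$, then

$$
S_{jn}=\sum_{r<L}\phi_j(u^{(r)})\Big(\Delta(v)e^{ra_{jn}\Delta(v)}+O(\eta e^{CL})\Big).\tag{5}
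$$

*Reading $X_{jn}$.* Let $Q$ equal $\pm1/Z$ on the grid of $X_{jn}$, according to the chosen digit, and vanish on the grids of the other $X$'s. Put $\eta=e^{-aT/10}$ and $u^{(r)}=\eta c_rg+\eta^2b$. Then $\phi_{j'}(u^{(r)})=\eta^3(c_rg_{j'}+O(\eta))$. By (5) with $v=0$,

$$
S_{j'n'}=\eta^3\big(\Delta(0)g_{j'}Q(X_{j'n'})+O(\eta e^{CL})\big)\quad\text{for all }j',n'.
$$

Combining this with (4) gives

$$
N\sqrt d\,h=\eta^3X_{jn}^{T-L}\big(\pm\Delta(0)g_j/Z+O(e^{CL-0.09aT})\big).\tag{6}
$$

*Reading $Y_i$.* Let $Q$ equal $\pm1/Z$ on the grid of $Y_i$, according to the chosen digit. Put $\eta=e^{-\beta T}$. Since $\phi_1(v_i)=0$ and $\nabla\phi_1(v_i)\ne0$, there are tokens $u^{(r)}=v_i+O(\eta)$ with $\phi_1(u^{(r)})=\eta c_r$. By (5),

$$
S_{11}=\eta\big(\Delta(v_i)Q(Y_i)+O(\eta e^{CL})\big).
$$

The other modes grow more slowly during the zero tokens. By (4),

$$
N\sqrt d\,h=\eta X_{11}^{T-L}\big(\pm\Delta(v_i)/Z+O(e^{CL-\beta T})\big).\tag{7}
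$$

**Conclusion.** None of the constants above depends on $c_0$, and $L\le Ndc_0T$. Choose $c_0$ small and then $T$ large. The first terms in (6) and (7) dominate, and $|h|\ge e^{0.19aT-CL}\ge e^{aT/10}$. The digits can be prescribed independently. Thus $K\log_2k=K\log_2T-O(1)$ inputs are shattered with margin $e^{aT/10}$.

### E.2 The boundary case

**The models.** Put $l=\lfloor N/2\rfloor$. Let $A^{(j)}$ be a direct sum of $l$ generators of plane rotations with frequencies $\omega_{jn}$, together with a zero if $N$ is odd. Let $W_B=W_C=l^{-1/2}\mathbf e\,b^\top$, where $\mathbf e$ is the indicator of the first coordinates of the planes. Identifying each plane with $\mathbb C$, we have

$$
l\sqrt d\,h=\sum_{j,n}\Re S_{jn}[T],\qquad
S_{jn}[t+1]=e^{\mathrm i\omega_{jn}\Delta[t]}S_{jn}[t]+\Delta[t]\,\phi_j(u[t]).
$$

**Exciting one mode.** Fix distinct $\omega^*_{jn}\in(\frac12,1)$. Given a mode $(j,n)$, a phase $\psi$ and a length $L$, consider the $L$ tokens

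$$
u^{(r)}=\tfrac12\cos(r\omega^*_{jn}\ln2-\psi)\,g+\tfrac12b\qquad(0\le r<L),
$$

again indexed backward in time. At the parameters $(\omega^*,0,0)$, all steps equal $\ln2$. Summing geometric series shows that, after these tokens,

$$
S_{jn}=\tfrac{\ln2}{8}\,g_jLe^{\mathrm i\psi}+O(1),
$$

while all other modes are $O(1)$. The implied constants are independent of $L$ and $\psi$. By uniform continuity, the same estimates hold for all $\psi$ on a neighborhood $U_L$ of $(\omega^*,0,0)$, with the constants increased by one.

Append $r$ copies of a token $v\in\{0,v_0,\dots,v_d\}$, where $r\le T-L$, and pad the front with zeros. After shrinking $U_L$, all rotation angles lie in $[\frac14,1]$. The appended tokens therefore add only bounded geometric sums to the rotated states. Hence

$$
h=c_jL\cos(r\varphi+\psi)+O(1),\qquad\varphi=\omega_{jn}\Delta(v),\tag{8}
$$

where $c_j\ne0$ is a constant and the error is uniform in $L,r,\psi$.

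**Reading digits.** By Lemma B.4, applied at a point of $U_L$, the $K_0$ angles $\omega_{jn}\Delta(0)$ and $\omega_{11}\Delta(v_i)$ range independently over intervals that do not depend on $T$. Each can thus take any value

$$
\varphi=\varphi_0+2\pi\sum_{n_0<i\le n_1}y_i2^{-i},\qquad y_i\in\{0,1\},
$$

where $\varphi_0$ is the left endpoint of its interval, $n_0=n_0(L)$ and $n_1=\lfloor\log_2(T-L)\rfloor$.

Fix an integer $B$. Divide the digit positions into consecutive groups of $B+2$, and set any remainder to zero. Fix the last two digits of each group to $0,1$. For a free digit $y_i$, take $r=2^{i-1}$ and $\psi=-r\varphi_0-\pi/2$. The cosine in (8) becomes $\sin(\pi y_i+2\pi t)$, and the fixed digits ensure that $2^{-B-2}\le t\le\frac12-2^{-B-2}$. It therefore has sign $(-1)^{y_i}$ and magnitude at least $2^{-B}$.

Choose $L$ large in terms of $B$ and $\gamma$. Then (8) reads every free digit with margin $\gamma$, so

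$$
\liminf_{T\to\infty}\frac{\mathrm{fat}_\gamma(\mathcal F_T(0))}{\log_2T}\ge K_0\,\frac{B}{B+2}.
$$

Now let $B\to\infty$.

For the class with $q=0$, set $p=0$ in both constructions and omit the $d+1$ coordinates involving the $v_i$. ∎

## F Proof for Corollary 4.1: Minimax Rate

For the upper bound, apply Theorem 3.1 to empirical risk minimization, with $P\le6Nd$ and $T\ge2\mathfrak B$.

For the lower bound, Appendix E.1 gives $n\ge\frac12Nd\log_2T$ inputs shattered with margin $1$ and zero thresholds. Draw the input uniformly from them, with $\mathbb E[y\mid u_{(i)}]=\epsilon\sigma_i$. Here $\sigma$ is a uniformly random sign vector and $\epsilon=\frac14\min\{1,\sqrt{n/m}\}$. The excess risk of a predictor $\hat h$ is

$$
\frac{\epsilon}{2n}\sum_i\big(1-\sigma_i\,\mathrm{clip}\,\hat h(u_{(i)})\big).
$$

Flipping one $\sigma_i$ changes the law of the sample by Kullback–Leibler divergence at most $3m\epsilon^2/n\le3/16$. By Pinsker's inequality, $\mathbb E[\sigma_i\,\mathrm{clip}\,\hat h(u_{(i)})]\le\frac12$. The expected excess risk is therefore at least $\epsilon/4$. ∎

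## G Proof for Theorem 4.2: Classification Without a Margin

We first show that the model (2) can evaluate the sign of a sum of products of binomials. We then construct the hard family. Write $\exp_n$ for the Taylor polynomial of the exponential of degree $n$.

**Lemma G.1.** *Let*

$$
F(\vartheta)=\Re\sum_{i\le k}c_i\prod_{j\le n}(1+b_{ij}e^{\beta_j\vartheta}),\qquad c_i,b_{ij}\in\mathbb C,\quad\beta_j\in[-\tfrac14,\tfrac14].
$$

*Let $\Theta\subset[0,1]$ be a finite set on which $F\ne0$. For every $T\ge(2kn)^C$ and every $a<0$ close enough to zero, there is an input on which the model (2) has the sign of $F(\vartheta)$ for all $\vartheta\in\Theta$.*

*Proof.* **Step 1: polynomials in differences of step sizes.** Put $\sigma_j=e^{\beta_j\vartheta}/(1+e^{\beta_j\vartheta})$. Dividing $F$ by the positive function $\prod_j(1+e^{\beta_j\vartheta})$ turns each product into one of the form $\prod_j(1+w_j\sigma_j)$.

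Such a product is the value at $z=\mathrm i$ of $\prod_j(1+(\Re w_j+z\Im w_j)\sigma_j)$, a polynomial of degree at most $n$ in $z$. Interpolating from $z=0,\dots,n$, we write the quotient as a real combination of $k(n+1)$ products with real $w_j$.

For $\alpha\in\mathbb R^n$, define

$$
B_\alpha=\sum_j\mathrm{sp}(\alpha_j+\beta_j\vartheta),\qquad\Lambda_\alpha=B_\alpha-B_0.
$$

Consider one real product, and put $\Pi(t)=\prod_j(1+tw_j\sigma_j)$. For small $t$, set $\alpha_j(t)=\ln(1+tw_j)$. Then $\Pi(t)=\exp\Lambda_{\alpha(t)}$ and $\Lambda_{\alpha(t)}=O(t)$, so

$$
\exp_n(\Lambda_{\alpha(t)})=\Pi(t)+O(t^{n+1}).
$$

Lagrange extrapolation from $t=\epsilon,2\epsilon,\dots,(n+1)\epsilon$ to $t=1$ is exact for $\Pi$ and has weights $O(\epsilon^{-n})$. Applied to the left side, it gives $\Pi(1)+O(\epsilon)$.

Taking $\epsilon$ small, we obtain $M\le k(n+1)^2$ vectors $\alpha^i\in[-\frac14,\frac14]^n$ and real polynomials $Q_i$ of degree at most $n$ such that $\sum_iQ_i(\Lambda_{\alpha^i})$ has the sign of $F$ on $\Theta$.

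**Step 2: the input.** With $u[T]=e_2$, the model (2) computes $\sum_t\Delta[t]u_2[t]u_3[t]e^{a\tau[t]}$. We use two kinds of tokens:

- A *clock token* $(2\beta,2\alpha,0)$ has step $\mathrm{sp}(\alpha+\beta\vartheta)$ and contributes no summand.
- A *write token* $(0,\frac12,c)$, with $|c|\le\frac12$, has constant step and contributes a summand proportional to $c$.

Let $B=B_0+\sum_iB_{\alpha^i}$. To the pairs $(i,l)$ with $1\le i\le M$ and $0\le l\le n$, assign disjoint sets $R_{il}$ of $n+1$ positive multiples of $n$, all at most $nM(n+1)^2$. For $r\in R_{il}$, put

$$
G_r=rB+l\Lambda_{\alpha^i}.
$$

In this sum, $B_0$ has multiplicity in $[r-n,r]$, and each of the other $M$ terms has multiplicity in $[r,r+n]$. All multiplicities are therefore nonnegative and nondecreasing in $r$.

Build the input backward in time. For each $r$ in increasing order, add clock tokens until their steps total $G_r$, and then add one write token. Pad the front with zeros. This needs at most $(2kn)^C$ nonzero tokens. By choosing the write values, we obtain a positive multiple of any prescribed real combination of the functions $e^{aG_r}$.

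**Step 3: cancelling the common term.** Choose weights with $\sum_{r\in R_{il}}\omega_rr^j=\mathbf 1[j=0]$ for $0\le j\le n$. As $a\to0$,

$$
\sum_{r\in R_{il}}\omega_re^{aG_r}=e^{al\Lambda_{\alpha^i}}+O(|a|^{n+1}).
$$

The function $Q_i\big((e^{a\Lambda_{\alpha^i}}-1)/a\big)$ is a combination of the $e^{al\Lambda_{\alpha^i}}$ with coefficients $O(|a|^{-n})$, and it tends to $Q_i(\Lambda_{\alpha^i})$. Hence suitable combinations of the $e^{aG_r}$ converge on $\Theta$ to $\sum_iQ_i(\Lambda_{\alpha^i})$. ∎

Now define

$$
H_\nu(X,Y)=\sum_{e\in\{0,1\}^{3\nu}}\ \prod_{b<\nu}X_b^{e_b}\prod_{|S|\le4}Y_S^{e_S},\qquad e_S=\prod_{b\in S}e_b,
$$

where $S$ ranges over subsets of $\{0,\dots,3\nu-1\}$. This family is in $\mathsf{VNP}$, because $Y^e=1+e(Y-1)$ for $e\in\{0,1\}$.

**Lemma G.2.** *Let $n$ be large and $\nu=7n+2$. There are points $\vartheta_0,\dots,\vartheta_{2^n-1}\in[0,1]$ with the following property. For each $0\le i<n$, there are complex constants $Y_S$ and real $\beta_b$ with $|\beta_b|\le2^{1-n}$ such that $\Re H_\nu((e^{\beta_b\vartheta_j})_b,Y)$ is positive if the $i$-th binary digit of $j$ is $0$, and negative otherwise.*

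*Proof.* Put $\lambda=2^{5n}$, $M=2^{6n}$, $\delta=2^{-7n}$ and $\kappa=2^{-n-i}$. For large $n$, there are $\vartheta_j\in[0,1]$ with

$$
\sqrt{2\lambda\vartheta_j-\vartheta_j^2}=\pi2^n(j+\tfrac12).
$$

Using the bilinear dot product on $\mathbb C^3$, define

$$
\xi=\kappa(\lambda-\vartheta_j,\ \mathrm i\lambda,\ 0),\qquad\Phi(x)=\exp\big(-M(x\cdot x-1)^2+\xi\cdot x\big).
$$

Then $\|\xi\|\le M$ and $\xi\cdot\xi=-\rho^2$, where $\rho=\pi2^{-i}(j+\frac12)\le\pi2^n$. The number $\sin\rho$ has the required sign and magnitude at least $2^{-n}$.

**The integral.** The mean of $e^{\xi\cdot x}$ over the real sphere of radius $r$ is

$$
\sum_{k\ge0}\frac{(r^2\,\xi\cdot\xi)^k}{(2k+1)!}=\frac{\sin(r\rho)}{r\rho}.
$$

The series formula holds for real $\xi$ and extends by analyticity. Substituting $y=r^2-1$ gives

$$
I:=\int_{\mathbb R^3}\Phi=\frac{2\pi}{\rho}\int_{-1}^\infty e^{-My^2}\sin(\rho\sqrt{1+y})\,dy.
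$$

Since $|\sqrt{1+y}-1|\le|y|$, replacing $\sqrt{1+y}$ by $1$ changes the last integral by at most $\rho/M\le\pi2^{-5n}$. After this replacement, its magnitude is at least $\frac{\sqrt\pi}{2}2^{-4n}$. Thus $I$ has the sign of $\sin\rho$, and $|I|\ge2^{-5n}$.

**Discretization.** For $x,y\in\mathbb R^3$ with $\|y\|\le1$, the quartic term gives $|\Phi(x+\mathrm iy)|\le e^{M(C-\|x\|^2)}$, with $C$ absolute. Shifting the contour in the Fourier integral yields $|\hat\Phi(\omega)|\le Ce^{CM-\|\omega\|}$. By Poisson summation,

$$
\Big|\delta^3\sum_{x\in\delta\mathbb Z^3}\Phi(x)-I\Big|\le Ce^{CM-2\pi/\delta}\le e^{-M}.
$$

For real $x$ with $\|x\|\ge2$, we have $|\Phi(x)|\le e^{-M\|x\|^2}\le e^{-2M}e^{-\|x\|^2}$. Restricting the sum to $[-2,2)^3$ therefore adds an error $O(e^{-2M})$. The real part of the restricted sum has the sign of $\sin\rho$.

**Encoding.** Write each coordinate of a grid point as $-2+\delta\sum_{b<\nu}2^be_b$, with separate bits for the three coordinates. The part of the exponent of $\Phi$ that does not involve $\vartheta_j$ is a polynomial of degree at most four in the bits. Its exponential is $\prod_SY_S^{e_S}$ for suitable constants $Y_S$. The remaining factor is

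$$
e^{-\kappa\vartheta_jx_1}=e^{2\kappa\vartheta_j}\prod_{b<\nu}e^{\beta_b\vartheta_je_b},\qquad\beta_b=-\kappa\delta2^b.
$$

So the restricted sum is a positive multiple of the stated value of $H_\nu$. ∎

*Proof of Theorem 4.2.* Suppose $H_\nu$ has a circuit of size at most $\sigma$, where $\sigma\ge\nu$. Then so does each polynomial obtained by fixing $Y$. Such a polynomial has $\nu$ variables and degree at most $\nu$. By depth reduction [20, Propositions 2 and 3, Lemma 3], for any integer $2\le t\le\nu$ it is a sum of $\sigma^{O(\nu/t)}$ products of $r=O(\nu/t)$ polynomials of degree at most $t$.

Let $m_1,\dots,m_J$ be the $J=\binom{\nu+t}{t}$ monomials of degree at most $t$. We use the identities

$$
f_1\cdots f_r=\frac1{2^rr!}\sum_{\epsilon\in\{\pm1\}^r}\epsilon_1\cdots\epsilon_r\Big(\sum_i\epsilon_if_i\Big)^r,
\qquad
\frac1{r!}\Big(\sum_jw_jm_j\Big)^r=[z^r]\prod_{j\le J}\exp_r(zw_jm_j).
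$$

The coefficient of $z^r$ is a fixed linear combination of the values at $rJ+1$ points. Over $\mathbb C$, each $\exp_r(zw_jm_j)$ is a product of $r$ binomials $1+bm_j$. We obtain a combination of $\sigma^{O(\nu/t)}2^r(rJ+1)$ products of $rJ$ binomials, all using the same list of monomials.

Under the substitution of Lemma G.2, each $m_j$ becomes $e^{\beta\vartheta}$ with $|\beta|\le\nu2^{1-n}\le\frac14$. Apply Lemma G.1 to each of the $n$ digits, with one value of $a$ close enough to zero for all of them. The resulting $n$ inputs are shattered by the parameters $\vartheta_j$. Therefore

$$
V(T)\ge n\quad\text{whenever}\quad\ln T\ge C\Big(\frac\nu t\ln\sigma+t\ln\frac{2e\nu}{t}\Big).\tag{9}
$$

If $\mathsf{VP}=\mathsf{VNP}$, take $\sigma=\nu^{O(1)}$ and $t=\lceil\sqrt\nu\rceil$. The condition in (9) then holds once $\ln T\ge C\sqrt n\ln n$, which proves the first claim.

If $V(T)=O(\ln T)$, apply (9) with the smallest admissible $T$ to obtain

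$$
n\le C\Big(\frac\nu t\ln\sigma+t\ln\frac{2e\nu}t\Big).
$$

Take $t=\lceil c\nu\rceil$, with $c$ so small that the second term contributes at most $n/2$. Then $\sigma\ge2^{\Omega(\nu)}$. By Valiant's completeness theorem [23], $H_\nu$ is a projection of a permanent of size $\nu^{O(1)}$. This proves the second claim. ∎
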